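\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\def\polylog{\operatorname{polylog}}
\def\rank{\operatorname{rank}}

\begin{document}

\title{An almost tight bound on computing many distributed random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of sampling $K$ independent random walks of length $\ell$ in a bandwidth-limited $n$-node network of diameter $D$. Das Sarma et al.\ [PODC'10, JACM'13] gave a bound of $\tilde O(\sqrt{K\ell D}+K)$ rounds. Nanongkai et al.\ [PODC'11] proved it tight for $K=1$ and asked for a lower bound of $\tilde\Omega(\sqrt{K\ell D})$ for larger $K$.

We show that $K$ and $D$ add rather than multiply. For $K$ and $\ell$ polynomial in $n$, the $K$ destinations can be sampled exactly in $(\sqrt{\ell(K+D)}+K+D)\,\ell^{o(1)}\polylog n$ rounds with high probability. This holds for {\em every} Markov chain on the network, reversible or not. It is optimal up to the subpolynomial factors, already for the standard walk on multigraphs, when $K\le\ell$, $\log n\le D\le\ell$ and $n$ is a large enough polynomial in $\ell$. We also show that telling every node its positions in the walks is harder: exact algorithms with private coins need $\tilde\Omega(K\sqrt\ell)$ rounds even at diameter three.

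Our main tool is a structure theorem for arbitrary Markov chains. Each state can be given a shortcut so that the shortcuts barely overlap, and a walk that takes them stops only a subpolynomial expected number of times at any one state.
\end{abstract}

\noindent{\bf Keywords:} Random walks, Markov chains, Distributed algorithms, Lower bounds.

\section{Introduction}

Networks use random walks to sample nodes, and one sample is seldom enough. Estimating the mixing time~\cite{DNPT13} or PageRank~\cite{DMPU15}, for example, takes many independent walks. The worst-case time needed for one walk has been known since 2011~\cite{DNPT10,NDP11}. This paper is about the time needed for $K$ of them. We first fix the model and the problems, and then turn to earlier work and our results.

\subsection{Distributed Computing Model}
We use the ${\cal CONGEST}$ model~\cite{Peleg}. The network is a connected undirected multigraph with $n$ nodes, $m$ edges and diameter $D$. Nodes have distinct $O(\log n)$-bit IDs and know $n$ and their incident edges. In each synchronous round, an edge carries $O(\log n)$ bits in each direction. Local computation is free, and a node can sample from any distribution that it knows.

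``With high probability'' (whp) means with probability $1-n^{-c}$ for any desired constant $c$. We assume $K,\ell\le n^{O(1)}$ throughout. The notations $\tilde O$ and $\tilde\Omega$ hide $\polylog n$ factors, and $\hat O$ hides a factor of
\[2^{O(\sqrt{\log\ell\log\log\ell})}\polylog n=\ell^{o(1)}\polylog n .\]

\subsection{Problems}
A {\em Markov chain on the network} is a stochastic matrix $P$ in which $P(v,u)>0$ only if $u$ is $v$ or a neighbor of $v$. Node $v$ knows the row $P(v,\cdot)$. The {\em standard walk} leaves $v$ by a uniformly random one of its $d(v)$ edges. Other examples are Metropolis--Hastings walks and walks on a directed graph whose links carry messages both ways.

We are given $K$ sources, not necessarily distinct, and want $K$ independent walks of length $\ell$, one from each source. As in~\cite{DNPT13,NDP11}, there are three versions.
\begin{enumerate}
\item {\em Destinations output sources}: the last node of each walk outputs the walk's index and source.
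\item {\em Sources output destinations}: each source outputs the last nodes of its walks.
\item {\em Nodes know their positions}: each node outputs all pairs $(i,j)$ such that it is the $j$-th node of the $i$-th walk.
\end{enumerate}
The first two reduce to each other in $O(K+D)$ rounds. We call both {\em sampling the destinations}. An algorithm is {\em exact} if its output has precisely the right joint distribution; its running time may be random.

\subsection{Previous work and our results}

Das Sarma, Nanongkai and Pandurangan~\cite{DNP09} gave the first algorithm for one walk that is sublinear in $\ell$. With Tetali~\cite{DNPT10,DNPT13} they improved the time to $\tilde O(\sqrt{\ell D}+D)$, and this is optimal.

\begin{theorem}[\cite{NDP11}]\label{thm:ndp}
If $D\le\ell\le(n/(D^3\log n))^{1/4}$, then one standard walk of length $\Theta(\ell)$, in any of the three versions, requires $\Omega(\sqrt{\ell D}+D)$ rounds on some family of $n$-node multigraphs of diameter $D$.
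\end{theorem}

For $K$ walks, the bound given in~\cite{DNPT10,DNPT13} is $\tilde O(\min\{\sqrt{K\ell D}+K,\ K+\ell\})$. Whether it is tight is left open in~\cite{DNPT13}, and~\cite{NDP11} poses the problem of proving a lower bound of $\tilde\Omega(\sqrt{K\ell D})$. These algorithms treat the standard walk and Metropolis--Hastings walks, which are reversible and have a known stationary distribution.

Our main theorem gives a polynomially better bound, and it assumes nothing about the chain.

\begin{theorem}\label{thm:main}
For every Markov chain on the network, the destinations of $K$ independent walks with prescribed lengths $\ell_1,\dots,\ell_K\le\ell$ can be sampled exactly, whp in
\[\hat O\big(\sqrt{\ell(K+D)}+K+D\big)\]
rounds. The algorithm uses private coins and only one edge between any two adjacent nodes.
\end{theorem}

Thus $D$ walks cost about as much as one. For $K=D=\sqrt\ell$, the earlier bound is $\tilde O(\ell)$ and ours is $\hat O(\ell^{3/4})$. For sampling destinations, the proposed lower bound of $\tilde\Omega(\sqrt{K\ell D})$ is false whenever $n^{\delta}\le K,D\le\ell$ for a constant $\delta>0$. With geometric lengths, the theorem also yields $K$ samples of personalized PageRank on a directed graph, with reset probability $\alpha\ge n^{-O(1)}$, in $(\sqrt{(K+D)/\alpha}+K+D)\,n^{o(1)}$ rounds.

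The dependence on $K$ is the right one.

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds for $K\le\ell$, $D\ge\log n$ and $n\ge C(K\ell+D)$. On some family of $n$-node multigraphs of diameter $\Theta(D)$, sampling the destinations of $K$ standard walks of length $\ell$ requires $\Omega(\sqrt{K\ell}/\log n)$ rounds. This is so even with public coins and total variation error $1/4$.
\end{theorem}

Theorems~\ref{thm:ndp} and~\ref{thm:lower} together give $\tilde\Omega(\sqrt{\ell(K+D)})$ for $K\le\ell$ and $\log n\le D\le\ell\le(n/(D^3\log n))^{1/4}$. In this range the complexity of sampling $K$ destinations is therefore $\sqrt{\ell(K+D)}$, up to a factor $\ell^{o(1)}\polylog n$. Both lower bounds use exponentially many parallel edges. Merging these edges transfers the bounds to Markov chains on simple networks, but not to the standard walk on a simple graph.

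The third version behaves differently.

\begin{theorem}\label{thm:pos}
For $K$ standard walks of length $\ell\le m^2$, the version in which nodes know their positions can be solved exactly, whp in $\tilde O(K\sqrt\ell+\sqrt{\ell D}+D)$ rounds. Every exact algorithm with private coins needs $\Omega(K\sqrt\ell/\log n)$ rounds on a certain tree of diameter three with $\Theta(\sqrt\ell)$ nodes and $\ell\le m^2$.
\end{theorem}

It is stated in~\cite{DNPT13} that the bound $\tilde O(\sqrt{K\ell D}+K)$ extends to positions. Theorem~\ref{thm:pos} shows that this fails for large $K$ if coins are private and a node must know which walk each position belongs to.

\subsection{Techniques and proof overview}

We follow the plan of~\cite{DGP11,DNP09,DNPT10}. Short walks, called {\em coupons}, of length about $\lambda$ are prepared in advance and then stitched together. Pipelining the $K$ walks makes the stitching cost $(\ell/\lambda)(K+D)$ rounds, so we want $\lambda=\sqrt{\ell(K+D)}$. The hard part is to prepare, in about $\lambda$ rounds, a supply that can serve $N\approx K\ell/\lambda$ requests at nodes not yet known. There are two obstacles.

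The first is {\em recurrence}. One coupon crosses an edge about $\sqrt\lambda$ times on a path, and up to $\lambda$ times in a general chain. In Section~\ref{sec:leaps} we remove recurrence from any chain. At each time scale we find the nodes to which the walk is very likely to return, and choose among them a sparse set of {\em anchors}. The {\em region} of an anchor contains the nodes that are likely to reach it. A walk that is very likely to return to its anchor is very likely to stay in the region, so it can be replaced by one precomputed {\em leap}. The regions barely overlap because a walk meets few anchors.

Skipping over parts of a walk with precomputed exit distributions is an idea of Kelner and M\k{a}dry~\cite{KM09}, and Schild~\cite{Schild18} built hierarchies of such shortcuts with small overlap. These constructions are sequential and rely on the graph being undirected. Ours uses only the Markov property.

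The second obstacle is {\em funneling}. In a general chain, coupons from many nodes may converge on one edge. In Section~\ref{sec:coupons} we launch coupons at doubling rates, and freeze a coupon when it reaches a node that a lower rate already serves well. A request is then answered by $O(\log n)$ coupon suffixes.

Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, by combining the edge multiplicities of~\cite{DNPT10,NDP11} with the simulation argument of~\cite{PR00,Elkin06,DHK12}. Section~\ref{sec:pos} proves Theorem~\ref{thm:pos}.

\section{From arbitrary Markov chains to almost transient chains}\label{sec:leaps}

Let $X_0,X_1,\dots$ be the chain, and let $\Pr_v$ refer to the start $X_0=v$. Fix a power of two $\lambda$ with $16\le\lambda=O(\ell)$.

Suppose that each node $z$ has a randomized stopping time $\tau_z\in[1,\lambda]$ for the chain started at $z$. A {\em leap} from $z$ runs the chain for $\tau_z$ steps; $\tau_z$ is its {\em duration}. The {\em leaping chain} makes a leap from its current node, then an independent leap from the node reached, and so on. It {\em stops} at time $0$ and at the end of every leap. Time is always counted in steps of $P$. By the strong Markov property, the concatenated leaps form a trajectory of $P$, whatever the stopping times are.

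This section proves the following theorem.

\begin{theorem}\label{thm:leaps}
In $\hat O(\lambda)$ rounds one can construct stopping times $\tau_z\in[1,\lambda]$ and node sets $R_z\ni z$, called regions, with the following properties.
\begin{enumerate}
\item Every node lies in $\hat O(1)$ regions.
\item Every node $v$ knows, for all $z$ and $j$, the $O(\log n)$-bit number $w^z_j(v)=\Pr_z[X_j=v,\ \tau_z>j]$.
\item Using local random choices, a message can be routed from $z$ to a node $u$ and stamped with a number $t$, where $(u,t)$ is a fresh sample of $(X_{\tau_z},\tau_z)$. The route has at most $t$ hops. Only nodes of $R_z$ forward the message, each at most once.
\item Whp over the construction, the leaping chain from any start makes $\hat O(1)$ expected stops at any given node during any given $\lambda$ consecutive times.
\end{enumerate}
\end{theorem}

We use the parameters
\[\beta=2^{\lceil\sqrt{\log\lambda\log\log\lambda}\,\rceil}\qquad\mbox{and}\qquad\epsilon=\frac1{10\log\lambda},\]
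with logarithms to base two. A {\em scale} is a power of two $s$ with $\beta\le s\le\lambda$. There are at most $\log\lambda$ scales.

\subsection{Preliminary: probes}

We need every node to learn about its own walk, all at once. We use random maps, as in~\cite{PW96}. In a {\em probe of length $T$}, each node $v$ draws independent samples $a_0(v),\dots,a_{T-1}(v)$ from $P(v,\cdot)$. The {\em path of $v$} is given by $X^v_0=v$ and $X^v_{j+1}=a_j(X^v_j)$. Each path is distributed as the chain. Different paths are dependent, which will not matter.

\begin{lemma}\label{lem:probe}
Consider a probe of length $T$.
\begin{enumerate}
\item[(a)] In $O(T)$ rounds, every node $v$ can learn all times $j$ with $X^v_j=v$.
\item[(b)] Let $Z$ be a set whose members know that they belong to it. In $O(bT)$ rounds, every node can learn all members of $Z$ on its path, or $b$ of them if there are more than $b$.
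\end{enumerate}
\end{lemma}
\begin{proof}
Form a forest on the pairs $(v,j)$ in which the parent of $(v,j)$ is $(a_j(v),j+1)$. One round lets all pairs with a given $j$ exchange a message with their parents.

For (a), an upward pass counts the pairs $(u,0)$ below each pair. In a downward pass, each root takes an interval of that many numbers, tagged with its ID, and each pair splits its interval among its children according to their counts. Then $X^v_j=v$ if and only if the interval of $(v,j)$ contains the tagged number of $(v,0)$.

For (b), make one downward pass. The pair $(v,j)$ copies the list of its parent. It adds $v$ if $v\in Z$, $v$ is not yet listed, and the list has fewer than $b$ entries.
\end{proof}

\subsection{Anchors and regions}

Fix a scale $s$. Let
\[r_s(y)=\Pr\nolimits_y[X_j=y\mbox{ for some }j\in[s,\beta s]].\]
By Lemma~\ref{lem:probe}(a), $O(\epsilon^{-2}\log n)$ probes let every node $y$ estimate $r_s(y)$ within $\epsilon/2$ whp. Let $Y_s$ be the set of nodes whose estimate is at least $1-3\epsilon/2$. Then
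\begin{equation}\label{eq:rec}
r_s(y)\ge1-2\epsilon\ \mbox{ for }y\in Y_s,\qquad r_s(y)\le1-\epsilon\ \mbox{ for }y\notin Y_s.
\end{equation}

We next choose the anchors $Z_s$. The {\em window} of a trajectory is its part at times $0\le j<s/\beta$.

\begin{lemma}\label{lem:anchors}
In $\tilde O(s)$ rounds one can find $Z_s\subseteq Y_s$ such that whp
\begin{enumerate}
\item[(a)] from every $y\in Y_s$, the window meets $Z_s$ with probability at least $1/2$, and
\item[(b)] from every node, the expected number of distinct members of $Z_s$ in the window is $O(\log^2n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $Z_s=\emptyset$ and $U_0=Y_s$. For $i=0,\dots,\lceil\log n\rceil$ do the following. Each node of $U_i$ joins $Z_s$ independently with probability $p_i=\min\{1,2^i/n\}$. Then each node estimates, within $0.1$, the probability that its window meets the current $Z_s$. This takes $O(\log n)$ probes and Lemma~\ref{lem:probe}(b) with $b=1$. Let $U_{i+1}$ consist of the nodes of $U_i$ whose estimate is below $0.6$.

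The last iteration has $p_i=1$, so every node of $Y_s$ is eventually removed. This proves (a).

For (b), we first show that from any start the window contains $O(p_i^{-1}\log n)$ distinct nodes of $U_i$ in expectation. This is trivial for $i=0$, so consider $U_{i+1}$. Let $a=\lceil cp_i^{-1}\log n\rceil$ for a large constant $c$, and call a window {\em rich} if it has at least $a$ distinct nodes of $U_i$. A fixed rich window avoids all nodes that join in iteration $i$ with probability at most $n^{-c}$. By Markov's inequality, whp every node $y$ then satisfies
\[\Pr\nolimits_y[\mbox{the window is rich and avoids }Z_s]\le0.1.\]
From $y\in U_{i+1}$ the window meets $Z_s$ with probability at most $0.7$. So it is rich with probability at most $0.8$.

Now start anywhere, and let $E_k$ be the event that the window contains more than $ka$ distinct nodes of $U_{i+1}$. Restart the chain at the $(ka+1)$-st such node. For $E_{k+1}$ to occur, the window of the restarted chain must be rich. Hence $\Pr[E_{k+1}\mid E_k]\le0.8$, and the expected number of distinct nodes of $U_{i+1}$ is at most $5a=O(p_{i+1}^{-1}\log n)$.

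Finally, let $h(v,y)$ be the probability that the window from $v$ contains $y$. Given $U_i$, the sum of $h(v,y)$ over the nodes $y$ that join in iteration $i$ is a sum of independent $[0,1]$ variables with mean $O(\log n)$. By the Chernoff bound it is $O(\log n)$ whp. Summing over $i$ proves (b).
\end{proof}

By Lemma~\ref{lem:anchors}(b), a path of length $\beta s$ from any start has at most $b_0=O(\beta^2\log^2n)$ distinct anchors in expectation. It has at least $2b_0$ with probability at most $1/2$. By the restarting argument above, it whp has at most $b=O(b_0\log n)$.

Run $\Theta(\log n)$ new probes of length $\beta s$, and apply Lemma~\ref{lem:probe}(b) with this $b$. For $z\in Z_s$, let $R_{z,s}$ consist of $z$ and all nodes that find $z$ on one of their paths. Every node lies in $\tilde O(\beta^2)$ of these sets and knows which. Moreover, whp for all $z\in Z_s$ and all $v$,
\begin{equation}\label{eq:region}
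v\notin R_{z,s}\quad\Longrightarrow\quad\Pr\nolimits_v[X_j=z\mbox{ for some }j\le\beta s]\le1/2.
\end{equation}
The work for all scales takes $\tilde O(\beta^3\lambda)$ rounds. In the analysis of property~4 we assume that \eqref{eq:rec}, \eqref{eq:region} and the conclusions of Lemma~\ref{lem:anchors} hold at every scale.

\begin{lemma}\label{lem:stay}
From $z\in Z_s$, the chain leaves $R_{z,s}$ within $s$ steps with probability at most $4\epsilon$.
\end{lemma}
\begin{proof}
Call this probability $p$. Suppose that the chain first leaves at time $j\le s$. By~\eqref{eq:region}, with probability at least $1/2$ it then avoids $z$ throughout $[j,j+\beta s]\supseteq[s,\beta s]$. Thus $p/2\le1-r_s(z)\le2\epsilon$.
\end{proof}

\subsection{Description of the leaps}

The {\em level} of a node $z$ is the largest scale $s$ with $z\in Z_s$, and we put $R_z=R_{z,s}$ for this $s$. A node in no $Z_s$ has level $1$ and region $\{z\}$. A leap from a node $z$ of level $s$ ends after the first step at which
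\begin{enumerate}
\item[(i)] it has made $s$ steps, or
\item[(ii)] it reaches a node of level greater than $s$, or
\item[(iii)] it reaches a node outside $R_z$, or
\item[(iv)] a rounding coin, defined next, tells it to end.
\end{enumerate}
In particular, a leap from a node of level $1$ is a single step.

Rule (iv) keeps the numbers short while the distribution remains exact. Let $\delta=1/\lceil n^2\lambda/\epsilon\rceil$. Put $w_0(z)=1$ and $w_0(v)=0$ for $v\ne z$. If one of (i)--(iii) applies to a $(j+1)$-st step from $v$ to $u$, let $f_j(v,u)=0$. Otherwise let $f_j(v,u)$ be $w_j(v)P(v,u)$ rounded down to a multiple of $\delta$. Let
\[w_{j+1}(u)=\sum_vf_j(v,u).\]
After a $(j+1)$-st step from $v$ to $u$, the leap continues with probability $f_j(v,u)/(w_j(v)P(v,u))$. This defines $\tau_z$. By induction, $w_j(v)$ equals the probability $w^z_j(v)$ of Theorem~\ref{thm:leaps}.

We say that a leap {\em breaks} if it ends although neither (i) nor (ii) applies. Rounding removes a total mass of at most $n^2\lambda\delta\le\epsilon$. With Lemma~\ref{lem:stay}, this gives
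\begin{equation}\label{eq:break}
\Pr[\mbox{a leap from $z$ breaks}]\le5\epsilon\quad\mbox{for every }z.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:leaps}}

Property~1 was shown above. For property~2, neighbors first exchange their levels and their lists of regions. The numbers $f_j$ and $w_j$ are then computed for $j=0,1,\dots,\lambda-1$, for all $z$ at once. Each value of $j$ takes $\tilde O(\beta^2)$ rounds, because $w^z_j$ vanishes outside $R_z$.

For property~3, fix $z$. Each node $v\ne z$ that receives positive mass chooses as its parent a node from which it first received some. This gives a tree inside $R_z$ rooted at $z$, in which $v$ has depth at most $j$ whenever $w_j(v)>0$. Let
\[g_j(v)=w_j(v)-\sum_uf_j(v,u).\]
This multiple of $\delta$ is the probability that the last step of the leap is its $(j+1)$-st and starts at $v$. Convergecasts compute the total of $g$ in every subtree of every tree in $\tilde O(\beta^2\lambda)$ rounds. Guided by these totals, a message descends the tree and selects $(v,j)$ with probability $g_j(v)$. Node $v$ then picks $u$ with probability proportional to $w_j(v)P(v,u)-f_j(v,u)$, and delivers the message to $u$ with the stamp $j+1$.

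It remains to prove property~4. Fix a node $y$. Let $S(W)$ be the expected number of stops at $y$ at times in $[0,W)$, for the leaping chain started at $y$. Then $1\le S(W)\le W$. From any start, the expected number of stops at $y$ during any $W$ consecutive times is at most $S(W)$, as one sees by restarting at the first such stop. In particular $S(2W)\le2S(W)$.

\begin{claim}\label{cl:trans}
If $s$ is a scale, $y\notin Y_s$ and $W\le\beta s$, then $S(W)\le S(s)/\epsilon$.
\end{claim}
\begin{proof}
By~\eqref{eq:rec}, there is a stop at $y$ during $[s,W)$ with probability at most $1-\epsilon$. Hence $S(W)\le S(s)+(1-\epsilon)S(W)$.
\end{proof}

\begin{claim}\label{cl:rec}
If $y\in Y_s$, then $S(s)\le8S(s/\beta)$.
\end{claim}
\begin{proof}
Let $\sigma$ be the first time at which the trajectory from $y$ is at a node of level at least $s$. By Lemma~\ref{lem:anchors}(a), $\sigma<s/\beta$ with probability at least $1/2$. All leaps begun before $\sigma$ start at levels below $s$. So, by rule (ii), the leaping chain stops at time $\sigma$.

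Suppose that $\sigma<s/\beta$. The {\em climb} consists of the leaps from time $\sigma$ on, up to and including the first one that does not end at a higher level than it started. The starting levels of these leaps increase strictly. So the climb has at most $\log\lambda$ leaps, and at most one of them starts at $y$. By~\eqref{eq:break}, some leap of the climb breaks with probability at most $5\epsilon\log\lambda=1/2$. If none breaks, the last one ends by rule (i) and lasts at least $s$ steps.

Let $\theta$ be the time at which the climb ends if $\sigma<s/\beta$. Otherwise let $\theta$ be the time of the first stop at or after $s/\beta$. Then $\theta$ is a stopping time at which the leaping chain stops, and $\Pr[\theta\ge s]\ge1/4$. At most one stop at $y$ falls in $[s/\beta,\theta)$. Therefore
\[S(s)\le S(s/\beta)+1+\tfrac34S(s).\]
The claim follows because $S(s/\beta)\ge1$.
\end{proof}

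Let $W$ be a power of two with $\beta^2\le W\le\lambda$. We show that
\begin{equation}\label{eq:recursion}
S(W)\le(16/\epsilon)\,S(W/\beta).
\end{equation}
If $y\notin Y_{W/\beta}$, use Claim~\ref{cl:trans}. If $y\in Y_W$, use Claim~\ref{cl:rec}. Otherwise there is a scale $s$ with $W/\beta\le s<W$, $y\in Y_s$ and $y\notin Y_{2s}$. The two claims then give
\[S(W)\le S(2s)/\epsilon\le2S(s)/\epsilon\le16S(s/\beta)/\epsilon\le16S(W/\beta)/\epsilon.\]
Iterating~\eqref{eq:recursion} until the argument drops below $\beta^2$, we get
\[S(\lambda)\le\beta^2(160\log\lambda)^{\log\lambda/\log\beta}=2^{O(\sqrt{\log\lambda\log\log\lambda})}.\]
This completes the proof of Theorem~\ref{thm:leaps}.

\section{The coupon supply problem}\label{sec:coupons}

We now prepare samples of the leaping chain that can later be requested at any node. Fix the leaps of Theorem~\ref{thm:leaps}.

A {\em coupon} is a message that follows the leaping chain by means of property~3. It carries a name, given at launch, and a clock that adds up the durations of its leaps. After a leap of duration $t$ it {\em expires} with probability $1-(1-1/\lambda)^t$. Equivalently, it expires at its first stop at or after an independent geometric time with mean $\lambda$. A {\em visit} is a stop at which the coupon does not expire; the launch counts as one. Every node records the name and clock of each coupon that stops there.

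The whole life of a coupon launched at $v$ is called a {\em segment from $v$}. Expiry is memoryless, so the rest of a coupon's life after its first visit to $v$ is also distributed as a segment from $v$.

In a {\em batch} with rate $p$ and frozen set $A$, every node launches a Poisson number of independent coupons, with mean $p$. A coupon that visits $A$ is {\em frozen} and moves no further. The {\em load} of $v$ is the expected number of coupons that leap from $v$ at least once. The actual number is Poisson with this mean.

\begin{lemma}\label{lem:route}
Consider $n^{O(1)}$ independent batches with rates at most $n^{O(1)}$. If the total load of every node is at most a known $L\ge1$, then whp they can all be run in $\hat O(L+\lambda)$ rounds.
\end{lemma}
\begin{proof}
Whp $O(L+\log n)$ coupons leap from each node. The geometric time of a coupon exceeds $i\lambda$ with probability at most $e^{-i}$. So property~4 gives it $\hat O(1)$ expected visits to any node, from any start. Once positive, the number of visits is geometric, and hence it is $\hat O(1)$ whp. Thus $\hat O(L)$ leaps start at each node. By properties~1 and~3, every edge is crossed at most $L'=\hat O(L)$ times. A coupon makes no more hops than its final clock shows, which is $O(\lambda\log n)$ whp.

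Now use random delays~\cite{LMR94}. Each coupon waits for a uniformly random number of phases in $\{1,\dots,L'\}$ and then makes one hop per phase. The routes are independent of the delays. Given the routes, the number of coupons on an edge in a phase is a sum of independent indicators with total mean at most $1$. So whp every phase fits in $O(\log n)$ rounds.
\end{proof}

Let $M=c\log n$ for a large constant $c$, and let $I=O(\log n)$ be the least integer with $2^I/n\ge M$. We will choose sets $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_I$, where $A_I$ contains all nodes. A batch of {\em class} $i$ has rate $2^i/n$ and frozen set $A_{i-1}$. Let $\mu_i(v)$ be the load of $v$ in such a batch, and let $\rank(v)$ be the least $i$ with $v\in A_i$.

\begin{lemma}\label{lem:ranks}
Whp, in $\hat O(\lambda)$ rounds the sets can be chosen so that $\mu_i(v)\le8M$ for all $i$ and $v$, and $\mu_{\rank(v)}(v)\ge M$ for all $v$.
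\end{lemma}
\begin{proof}
For $i=1,\dots,I-1$, run a trial batch of class $i$. Obtain $A_i$ from $A_{i-1}$ by adding every node from which at least $2M$ of its coupons leap. By the Poisson tail bounds, whp each added node has $\mu_i(v)\ge M$, and each node outside $A_i$ has $\mu_i(v)\le4M$.

Class $i+1$ has twice the rate of class $i$ and freezes its coupons no later. So $\mu_{i+1}(v)\le2\mu_i(v)\le8M$ outside $A_i$, while $\mu_{i+1}(v)=0$ on $A_i$. Also $\mu_1(v)\le2$. Lemma~\ref{lem:route} therefore applies to each trial batch in turn. A node of rank $I$ has $\mu_I(v)\ge2^I/n\ge M$ from its own coupons.
\end{proof}

Fix these sets and discard the trial batches. A {\em book} consists of one fresh batch of each class. By the two lemmas, $N$ independent books can be run whp in $\hat O(N+\lambda)$ rounds.

To {\em draw} from a book at a node $v$, let $i=\rank(v)$. Among the book's coupons of class $i$ that visited $v$, take the one with the smallest name. If there is none, launch a new coupon of class $i$ at $v$. The part of this coupon's life from its first visit to $v$ onward is a {\em piece}. If the coupon expired, the draw is over. If it was frozen at a node $v'$, repeat from $v'$.

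\begin{lemma}\label{lem:draw}
Suppose that $v$ is chosen independently of the book. Then a draw at $v$ has at most $I$ pieces, and their concatenation is distributed exactly as a segment from $v$. Whp no new coupon is launched.
\end{lemma}
\begin{proof}
A coupon of class $i$ can be frozen only at a node of rank less than $i$. So the ranks decrease, and each batch is consulted at most once, at a node that is independent of that batch.

Consider one such node $u$, and condition on the names and launch nodes in the batch. Whether a given coupon is taken depends only on the other coupons and on its own life up to its first visit to $u$. By the strong Markov property, the piece is distributed as a segment from $u$, cut at its first visit to a node of lower rank. The same is true of a newly launched coupon. By induction on the rank, the remaining pieces form an independent segment from the node where the cut occurs. The concatenation is therefore a segment from $v$.

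By Lemma~\ref{lem:ranks}, the probability that no coupon of the batch visits $u$ is at most $e^{-M}$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

Build a breadth-first search tree. Use it to number the walks and to announce $K$, $\ell$ and a $2$-approximation of $D$. Recall that $K$ broadcasts or convergecasts on this tree take $O(K+D)$ rounds together~\cite{Peleg}. Let $\lambda\ge16$ be a power of two with
\[\lambda=\Theta\big(\min\{\ell,\sqrt{\ell(K+D)}\}\big),\]
and let $k=\lceil c(\ell/\lambda+\log n)\rceil$ for a large constant $c$.

\paragraph{Phase 1: preparing.} Construct the leaps and the sets $A_i$. Run $Kk$ independent books, and give $k$ of them to each walk.

\paragraph{Phase 2: stitching.} Walk $i$ draws segments one after another, starting at its source and using a new book each time. It halts as soon as a piece takes its elapsed time beyond $\ell_i$. A walk that runs out of books launches new coupons.

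To append a piece, the node that holds the walk broadcasts the coupon's name and the offset between the walk's time and the coupon's clock. The node where that coupon ended then takes over. All walks append one piece in $O(K+D)$ rounds. Each segment lasts at least $\lambda/2$ steps with probability at least $1/2$, whatever the past. So $k$ books suffice whp.

\paragraph{Phase 3: finishing.} Let $\theta_i$ be the time of the last stop of walk $i$ at or before $\ell_i$, and let $z$ be the node of that stop. The stop belongs to the last piece and is recorded at $z$, so one convergecast finds it. Broadcast $z$ and $j=\ell_i-\theta_i$. Choose the destination to be $v$ with probability
\begin{equation}\label{eq:last}
w^z_j(v)\Big/\sum_uw^z_j(u).
\end{equation}
By property~2, this can be done by summing the weights up the search tree and then descending it. For all walks, this phase takes $O(K+D)$ rounds.

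\paragraph{Correctness.} Condition on the leaps and on the sets $A_i$, whatever they turned out to be. By Lemma~\ref{lem:draw}, the stops of walk $i$ are those of the leaping chain from its source. Given a stop at $z$ at time $\theta_i$, it is the last one by time $\ell_i$ exactly when the next leap lasts more than $j$ steps. Conditioned on this, the position at time $\ell_i$ has distribution~\eqref{eq:last}. So the destination has exactly the law of $\ell_i$ steps of $P$.

Different walks use different books and are conditionally independent. Their conditional laws do not depend on what we conditioned on, so they are independent. The events that hold only whp affect the running time alone: if one fails, messages are queued, and the end of each stage is detected on the search tree.

\paragraph{Running time.} Phase~1 takes $\hat O(Kk+\lambda+D)$ rounds whp. The other phases take $O(kI(K+D))$ rounds whp. The total is
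\[\hat O\Big(\lambda+\Big(\frac\ell\lambda+1\Big)(K+D)\Big)=\hat O\big(\sqrt{\ell(K+D)}+K+D\big).\]
This proves Theorem~\ref{thm:main}.

\section{The lower bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} by making the walks compute an inner product.

\begin{theorem}[\cite{CG88}]\label{thm:ip}
If Alice holds $x\in\{0,1\}^b$ and Bob holds $y\in\{0,1\}^b$, then every public-coin protocol that computes $\sum_ix_iy_i\bmod2$ with error at most $1/3$ exchanges $\Omega(b)$ bits.
\end{theorem}

Let $T=\lfloor\gamma\sqrt{K\ell}/\log n\rfloor$ for a small constant $\gamma>0$. We may assume $T\ge1$. Let $r=\lfloor\ell/(7T)\rfloor$. Since $K\le\ell$, we have $r\ge\ell/(14T)$. Alice and Bob hold bits $x_{i,j}$ and $y_{i,j}$ for $i\le K$ and $j\le r$.

\paragraph{The network.} There are columns $0,\dots,2T$, from left to right. A {\em track} is a path with one node in each column. For all $i\le K$, $j\le r$ and bits $p,q$, take a track $F(i,j,p,q)$ oriented to the right and a track $B(i,j,p)$ oriented to the left. Column $0$ also contains the sources $s_i$. Add the following oriented edges.
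\begin{itemize}
\item In column $0$, join $s_i$ to $F(i,1,0,x_{i,1})$. For $j\ge2$, join $B(i,j-1,p)$ to $F(i,j,p,x_{i,j})$.
\item In column $2T$, join $F(i,j,p,q)$ to $B(i,j,p\oplus qy_{i,j})$.
\item Extend each $B(i,r,p)$ by a {\em tail}, a path of $\ell$ new nodes placed in column $0$.
\end{itemize}
Following the orientation from $s_i$ for $r(4T+2)<\ell$ steps leads to the end of $B(i,r,p_i)$, where $p_i=\sum_jx_{i,j}y_{i,j}\bmod2$. After $\ell$ steps we are on its tail.

Give the sources height $0$. In column $a$, give $F(i,j,\cdot,\cdot)$ height $(j-1)(4T+2)+a+1$ and $B(i,j,\cdot)$ height $j(4T+2)-a$. Let heights increase by one along the tails. Every oriented edge now goes from some height $h-1$ to height $h$. Replace it by $(100K\ell)^h$ parallel undirected edges.

Next add a balanced binary tree with one leaf per column, in order, and join each leaf to all nodes of its column. So far there are $O(K\ell)$ nodes. Attach a path of length $D$ to the root, and attach further pendant nodes to the root until there are $n$ nodes. The edges added in this paragraph have one copy each. The diameter is $\Theta(D)$.

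A node has at most two incoming oriented edges and one edge to the tree. So a step of the standard walk fails to follow the orientation with probability at most $3/(100K\ell)$. With probability at least $0.97$, every walk $i$ thus ends on the tail that identifies $p_i$.

\paragraph{The simulation.} Suppose that an algorithm finishes in fewer than $T$ rounds. For $t<T$, let $G_t$ consist of the nodes in columns $2T-t,\dots,2T$ and the tree nodes all of whose leaves belong to these columns. Define $H_t$ in the same way from columns $0,\dots,t$. These two sets are disjoint.

We maintain that after round $t$, Alice knows the states of all nodes outside $G_t$, and Bob knows those outside $H_t$. This holds for $t=0$, because Bob's input affects only column $2T$ and Alice's only column $0$. In round $t$, Alice lacks only the messages sent from $G_{t-1}$ to nodes outside $G_t$. Each of these goes from a tree node to its parent, and there is at most one for each depth of the tree. Bob knows the states of the senders and forwards these messages. Alice does the same for him. In all they exchange $O(T\log^2n)$ bits.

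At the end Alice knows the outputs in column $0$, which contains the sources and the tails. With probability at least $0.97-1/4>2/3$ she learns every $p_i$, and hence the inner product of the two inputs. By Theorem~\ref{thm:ip}, $Kr=O(T\log^2n)$. But
\[Kr\ge\frac{K\ell}{14T}\ge\frac{T\log^2n}{14\gamma^2},\]
which is a contradiction for small $\gamma$. This proves Theorem~\ref{thm:lower}.

\section{When nodes know their positions}\label{sec:pos}

This section proves Theorem~\ref{thm:pos}.

\paragraph{Lower bound.} Take two stars with $q=\lceil\sqrt\ell\rceil$ leaves each, and join their centers by one edge. Start all walks at one center. The {\em pattern} records which star each walk is in at each time. The outputs of either star determine it.

A walk makes at least $\ell/2$ of its steps from a center. At each of them, it crosses or stays as a given pattern prescribes with probability at most $1-1/(q+1)$. So every pattern has probability $e^{-\Omega(K\sqrt\ell)}$.

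Suppose that an exact algorithm finishes within $T$ rounds with probability at least $1/2$. Condition on this event and on the messages that cross the middle edge. The coins of the two stars are private, so they remain independent. The two stars' patterns are then independent and almost surely equal, and hence constant. There are $2^{O(T\log n)}$ possible message sequences. Therefore $2^{O(T\log n)}e^{-\Omega(K\sqrt\ell)}\ge1/2$, which gives the bound.

\paragraph{Upper bound.} This is the algorithm of~\cite{DNPT10} with the stitching pipelined. It rests on their bound that one walk of length $\ell\le m^2$ whp visits each node $v$ at most $O(d(v)\sqrt\ell\log n)$ times. We include the argument for multigraphs.

Let $\alpha=1-1/(2\ell)$ and $\phi(u)=\sum_j\alpha^jP^j(v,u)/d(u)$. Give each edge conductance $\alpha$, and join each node $u$ to the ground with conductance $(1-\alpha)d(u)$. Then $\phi$ is the potential of a unit current from $v$ to the ground. No edge carries more than unit current, so $\phi$ changes by at most $2$ along an edge. Hence $\phi\ge\phi(v)/2$ on the ball of radius $\phi(v)/4$ around $v$, whose total degree is at least $\min\{m,\phi(v)/4\}$. Since $\sum_ud(u)\phi(u)=2\ell$, we get $\phi(v)=O(\sqrt\ell+\ell/m)=O(\sqrt\ell)$. From any start, the expected number of visits to $v$ is $O(d(v)\phi(v))$. Markov's inequality and restarting give the bound whp.

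Now let $\lambda=K\sqrt\ell+\sqrt{\ell D}$. Here a coupon is a plain walk that expires after each step with probability $1/\lambda$, and is cut off after $\ell$ steps. Each walk launches one coupon at its source. Each node $v$ also launches $\min\{\lceil c\,d(v)\log n\rceil,K\ell\}$ coupons. Nodes record all coupons that pass through them.

Consider two nodes joined by $w$ parallel edges. Degrees are stationary, so whp $O(w\log n)$ coupons of the second kind pass between them in each step. By the visit bound, those of the first kind pass between them $\tilde O(wK\sqrt\ell)$ times in all. With random delays for the first kind, all coupons finish whp in $\tilde O(\lambda)$ rounds.

Each walk follows its own coupon, then the next unused coupon of the node where that one ended, and so on. If none is left, it takes a naive step. Each arrival of a walk at $v$ ends a coupon with probability $1/\lambda$. By the visit bound, whp the $K$ walks need $O(d(v)\log n)$ coupons at $v$, and they never need more than $K\ell$. So the supply suffices whp. Broadcasting the name and time offset of each coupon used tells all nodes their positions. This takes $\tilde O((\ell/\lambda+1)(K+D))$ rounds whp, which is within the claimed bound.

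\section{Conclusion}

We have determined the worst-case time needed to sample the destinations of $K$ walks, up to subpolynomial factors, in the range of the lower bounds. The number of walks and the diameter enter through their sum, and an arbitrary Markov chain is about as easy as the standard walk on a multigraph.

Several questions remain. Can the factor $\ell^{o(1)}$ be made polylogarithmic? It comes from balancing the overlap $\beta^2$ against the loss in~\eqref{eq:recursion}, so this asks for a sharper form of Theorem~\ref{thm:leaps}. Our lower bound needs $n=\Omega(K\ell)$, and we do not determine the complexity for longer walks. Finally, the lower bound in Theorem~\ref{thm:pos} counts the randomness that two parts of the network must agree on. It would be interesting to know whether public coins bring the third version down to $\sqrt{\ell(K+D)}$ as well.

\end{document}
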